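# THE COST OF CONSISTENT MODEL SELECTION: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

In a linear regression with two asymptotically correlated regressors and errors of finite Fisher information, every consistent model selection procedure drives the maximal scaled bias and mean-squared error of the post-model-selection estimator to infinity. We prove this theorem of Leeb and Pötscher (2005) at full generality from one finite-sample inequality, without local asymptotic normality, Le Cam's lemmas, or a central limit theorem. For the pretest estimator under normal errors we also give short proofs of their classification of limits and of the impossibility of estimating the estimator's distribution uniformly consistently.

## 1. INTRODUCTION

This note gives a short proof that consistent model selection is not free of cost. The point was made forcefully by Leeb and Pötscher (2005), henceforth LP. Their article is expository and labels no result as its main theorem. We take this to be their Proposition C.1, which supports their thesis for *arbitrary* consistent procedures and without normality: The worst-case scaled bias after selection diverges with sample size. We also treat the propositions on the pretest estimator in their Appendixes A and B.

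LP's argument for Proposition C.1 is brief because its difficult step is quoted. That step is the contiguity of local alternatives, which they obtain from local asymptotic normality (Hájek and Šidák, 1967; Koul and Wang, 1984). The later result for sparse estimators in Leeb and Pötscher (2008a) rests on the same references. Written out, this route requires differentiability in quadratic mean, a second-order expansion of the log-likelihood ratio, a law of large numbers for the quadratic term, a central limit theorem for the linear term, and Le Cam's first lemma. One can instead combine estimates of Hellinger distances with the contiguity criterion of Oosterhoff and van Zwet (1979), but this again calls on a substantial theorem. The related risk result of Yang (2005) assumes normal errors.

Our points are the following.

1. The likelihood ratio need not be analyzed at all. The derivative of a selection probability is its covariance with the score, and in a regression model the distribution of the score does not depend on the parameter. A tail bound for one sum of independent variables therefore yields a linear differential inequality, and integrating it proves the theorem. The only limit theorem used is dominated convergence.

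2. For the pretest estimator under normal errors, LP's separate cases for selection probabilities, distributions, bias, and mean-squared error all follow from one representation. The same calculation covers consistent and conservative tuning.

3. For that estimator, and with asymptotically correlated regressors, points 1 and 2 give the "impossibility" result that LP quote from other papers. We prove it in their two-regressor example only.

Several ingredients are borrowed. The reduction of the bias to a selection probability under local alternatives is LP's. Controlling the probability of a shifted set through its derivative is the method of Bobkov (1999). His Gaussian-type shift inequality needs a sub-Gaussian score (see also Kulik and Tymoshkevych, 2013, Sect. 2); we get by with a square-integrable one by using the truncation device of Fuk and Nagaev (1971). The contiguity that results is classical, and only the route to it is offered as new.

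Section 2 sets up the example and explains the arguments. Remarks and conclusions follow in Sections 3 and 4. Formal statements and complete proofs are in the Appendixes; Appendix A contains the whole proof of the main theorem.

## 2. THE TWO-REGRESSOR EXAMPLE

Let

$$y_t=\alpha x_{t1}+\beta x_{t2}+\epsilon_t\qquad(1\le t\le n),\tag{1}$$

where the regressors form a fixed nonrandom sequence, the $n\times2$ regressor matrix $X$ has rank two, and $X'X/n$ has a positive definite limit.$^1$ The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. They have a locally absolutely continuous density $f$ with finite Fisher information $I=\int_{f>0}(f')^2/f$.$^2$ Probabilities and expectations under (1) are written $P_{n,\alpha,\beta}$ and $E_{n,\alpha,\beta}$. Put

$$\sigma^2(X'X/n)^{-1}=\begin{pmatrix}\sigma_\alpha^2&\rho\sigma_\alpha\sigma_\beta\\ \rho\sigma_\alpha\sigma_\beta&\sigma_\beta^2\end{pmatrix},\qquad \tau=\sqrt{1-\rho^2},\qquad \gamma=\sqrt n\,\beta/\sigma_\beta .$$

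Dependence on $n$ is suppressed, and a subscript $\infty$ marks a limit. The limits of $\sigma_\alpha$, $\sigma_\beta$, and $\tau$ are positive and finite.

A model selection procedure $\hat M$, possibly randomized, chooses between the unrestricted model $U$ and the model $R$ in which $\beta=0$. The post-model-selection estimator is $\tilde\alpha=\hat\alpha(\hat M)$, where hats on parameters denote least squares in the indicated model. The variables

$$V=\sqrt n(\hat\alpha(U)-\alpha)/\sigma_\alpha,\qquad Z=\sqrt n(\hat\beta(U)-\beta)/\sigma_\beta$$

have mean zero, variance one, and correlation $\rho$. The first normal equation gives $\hat\alpha(R)=\hat\alpha(U)-\rho(\sigma_\alpha/\sigma_\beta)\hat\beta(U)$. Hence

$$D:=\sqrt n(\tilde\alpha-\alpha)/\sigma_\alpha=V-\rho(Z+\gamma)\mathbf 1(\hat M=R).\tag{2}$$

### 2.1. Arbitrary Consistent Procedures

Take expectations in (2) and use $E|Z|\le1$. For every procedure and every sample size,

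$$\bigl|E_{n,\alpha,\beta}\sqrt n(\tilde\alpha-\alpha)\bigr|\ \ge\ |\rho|\sigma_\alpha\bigl(|\gamma|\,P_{n,\alpha,\beta}(\hat M=R)-1\bigr).\tag{3}$$

A consistent procedure selects $U$ with vanishing probability at $\gamma=0$. If we can show that it does so at every fixed $\gamma$, and if $\rho_\infty\ne0$, then (3) makes the maximal bias diverge.

To this end, move the parameter linearly from $0$ to $\gamma$, and let $p(u)$, $0\le u\le1$, be the probability of selecting $U$ along the way. If $S$ is the score for this path, then for every $K\ge0$

$$p'(u)\le Kp(u)+E(S-K)_+ .$$

Integration magnifies $p(0)$ and the last term by at most $e^K$. The last term is of order $e^{-2K}$, up to a remainder that vanishes as $n\to\infty$. Thus $\limsup p(1)$ is of order $e^{-K}$, and $K$ is arbitrary. Lemma 1 and Theorem 1 in Appendix A carry this out.

### 2.2. The Pretest Procedure

Now let the errors be normal with known variance, and let $\hat M=R$ exactly when $|Z+\gamma|\le c$, where $c=c_n>0$. Then $V=\tau W+\rho Z$ with $W$ and $Z$ independent standard normal, and (2) becomes$^3$

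$$D=\tau W+m_n(Z),\qquad m_n(z)=\begin{cases}-\rho\gamma&\text{if } z\in J_n=[-c-\gamma,\ c-\gamma],\\ \rho z&\text{otherwise.}\end{cases}\tag{4}$$

Keep $(W,Z)$ fixed as $n$ varies. Apart from $\rho$ and $\tau$, which converge, only three numbers move: the two endpoints of $J_n$ and the value $-\rho\gamma$. If these converge in $[-\infty,\infty]$, so does $D$, almost surely. This is the proof of Theorem 2 in Appendix B, except for one indeterminate product in the moments.

Uniform consistency is immediate from (2). Because $|D|\le|V|+c$,

$$\sup_{\alpha,\beta}E_{n,\alpha,\beta}|\tilde\alpha-\alpha|\le\sigma_\alpha(1+c)/\sqrt n .$$

The bound vanishes whenever $c=o(\sqrt n)$, which proves LP's Propositions A.9 and B.1.

### 2.3. Why Can the Distribution Not Be Estimated?

Stay in the setting of Section 2.2, with $\rho_\infty\neq0$ and $c\to c_\infty\in(0,\infty]$. Let $G_{n,\alpha,\beta}$ be the c.d.f. of $\sqrt n(\tilde\alpha-\alpha)$. An estimator of $G_{n,\alpha,\beta}(t)$ that is consistent at $\gamma=0$ converges to the same number at every fixed $\gamma$, by the argument of Section 2.1. The limit of its target, however, varies with $\gamma$. So the estimator fails at some $\gamma$ with probability tending to one. This reasoning is that of Leeb and Pötscher (2006, 2008b), who treat more general problems. Theorem 3 in Appendix C gives a self-contained version.

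## 3. REMARKS

**Remark 3.1.** The usual shortcuts for normal errors are unavailable under the assumptions of Theorem 1. The density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$ is admissible, yet its nonzero translates have infinite $\chi^2$ and Kullback–Leibler divergence from it. The example also shows that the remainder $\lambda(h)$ in Lemma 1 cannot be deleted. Otherwise, letting $K\to\infty$ would make the translates absolutely continuous with respect to $f$.

**Remark 3.2.** Being a finite-sample bound, Lemma 1 also yields a rate. In Theorem 1 assume in addition that $x_{t2}$ is bounded and $E|\psi(\epsilon_1)|^3<\infty$, where $\psi=-f'/f$. Set

$$L=-\log\bigl(P_{n,\alpha,0}(\hat M=U)+n^{-1/2}\bigr),$$

so that $L\to\infty$. In the proof of the theorem take $K=L/2$ and $\gamma=\kappa\sqrt L$, with the constant $\kappa>0$ so small that $4I\|h\|^2\le L/4$. Since $(x-\frac12)_+\le|x|^3$, we have $\lambda(h)=O(L^{3/2}n^{-1/2})=O(L^{3/2}e^{-L})$, and the right side of (A.1) tends to zero. By (3), the maximal absolute scaled bias is eventually at least a positive constant times $\sqrt L$. This order is attained under normal errors by the pretest with $c=\sqrt{\log n}$. There $L$ is of order $\log n$, while (2) gives $|ED|\le c$.

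## 4. CONCLUSION

In model (1), with $\rho_\infty\ne0$ and finite Fisher information, the divergence of the worst-case bias after consistent selection follows from a least-squares identity and a linear differential inequality. Under normal errors the same identity describes all limits of the pretest estimator. Neither result needs the asymptotic theory of likelihood ratios.

## NOTES

1. As in LP's notation, $x_{t1}$ and $x_{t2}$ do not depend on $n$. The proof of Theorem 1 uses this only to obtain $\max_{t\le n}|x_{t2}|/\sqrt n\to0$. With normal errors even that is unnecessary, because $S$ is then normal and $E(S-K)_+\le Ee^{2(S-K)}=e^{2I\|h\|^2-2K}$.

2. LP require in addition that $f'$ be absolutely continuous, and that the procedure be consistent at all parameter values. We need neither.

3. Decompositions of this kind are well known; see Magnus and Durbin (1999) and Hjort and Claeskens (2003). LP use the underlying independence to compute the mean-squared error, but derive the limit distributions from an explicit density formula.

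## APPENDIX A: DIVERGENCE OF THE MAXIMAL BIAS UNDER ANY CONSISTENT PROCEDURE

The assumptions are those stated at the start of Section 2. Let $\psi=-f'/f$ where $f>0$, and $\psi=0$ elsewhere. Zeros of $f$ are minima, so $f'=-\psi f$ almost everywhere. As $E\psi(\epsilon_1)^2=I<\infty$, the derivative $f'$ is integrable. Hence $f$ vanishes at $\pm\infty$ and $E\psi(\epsilon_1)=-\int f'=0$. Write $\epsilon=(\epsilon_1,\dots,\epsilon_n)'$.

**LEMMA 1.** *For every measurable $a:\mathbb R^n\to[0,1]$, every $h\in\mathbb R^n$, and every $K\ge0$,*

$$Ea(\epsilon+h)\le e^K\bigl[Ea(\epsilon)+\lambda(h)\bigr]+e^{4I\|h\|^2-K},\tag{A.1}$$

*where $\lambda(h)=\sum_{t=1}^nE\bigl(h_t\psi(\epsilon_t)-\frac12\bigr)_+$.*

**Proof.** Put $\xi_t=h_t\psi(\epsilon_t)$, $S=\sum_t\xi_t$, and

$$p(u)=Ea(\epsilon+uh)=\int a(y)\prod_tf(y_t-uh_t)\,dy.$$

The product is absolutely continuous in $u\in[0,1]$, and its derivative is the product itself times $\sum_th_t\psi(y_t-uh_t)$. Since $E|S|<\infty$, Fubini's theorem shows that $p$ is absolutely continuous and that, for almost all $u$,

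$$p'(u)=E[S\,a(\epsilon+uh)]\le Kp(u)+E(S-K)_+ .$$

Multiplying by $e^{-Ku}\le1$ and integrating over $[0,1]$ gives

$$p(1)\le e^K\bigl[p(0)+E(S-K)_+\bigr].\tag{A.2}$$

Let $S_0=\sum_t\min(\xi_t,\frac12)$. The inequality $e^{\min(x,1)}\le1+x+x^2$ holds for all real $x$. Apply it with $x=2\xi_t$ and use independence to get

$$Ee^{2S_0}\le\prod_t(1+4Ih_t^2)\le e^{4I\|h\|^2}.$$

Since $x_+\le e^{2x}$ and $E(S-S_0)=\lambda(h)$,

$$E(S-K)_+\le E(S_0-K)_++\lambda(h)\le e^{4I\|h\|^2-2K}+\lambda(h).$$

Insert this in (A.2). ∎

**THEOREM 1.** *Let $\rho_\infty\ne0$, and let $\alpha$ be such that $P_{n,\alpha,0}(\hat M=U)\to0$. If $\sqrt n\,b_n\to\infty$, then*

$$\sup_{|\beta|\le b_n}\bigl|E_{n,\alpha,\beta}\sqrt n(\tilde\alpha-\alpha)\bigr|\to\infty\qquad\text{and}\qquad\sup_{|\beta|\le b_n}E_{n,\alpha,\beta}\,n(\tilde\alpha-\alpha)^2\to\infty .$$

**Proof.** Fix $\gamma\in\mathbb R$, and put $\beta_n=\gamma\sigma_\beta/\sqrt n$ and $h_t=\beta_nx_{t2}$. Because $n^{-1}\sum_{t\le n}x_{t2}^2$ converges, $\|h\|^2$ is bounded by some constant $C$. For the same reason $x_{n2}^2/n\to0$, and hence $\max_{t\le n}|h_t|\to0$. Using $x-\frac12\le x^2$ and dominated convergence,

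$$\lambda(h)\le C\,E\Bigl[\psi(\epsilon_1)^2\,\mathbf 1\bigl(|\psi(\epsilon_1)|\max_t|h_t|>\tfrac12\bigr)\Bigr]\to0 .$$

Let $A_n$ be events determined by the data and any auxiliary randomization. Apply Lemma 1 with $a(z)$ the probability of $A_n$ when the data are $(\alpha x_{t1}+z_t)_{t\le n}$. If $P_{n,\alpha,0}(A_n)\to0$, we find $\limsup P_{n,\alpha,\beta_n}(A_n)\le e^{4IC-K}$ for every $K\geq0$. That is,

$$P_{n,\alpha,0}(A_n)\to0\quad\Longrightarrow\quad P_{n,\alpha,\beta_n}(A_n)\to0 .\tag{A.3}$$

Take $A_n=\{\hat M=U\}$. Eventually $|\beta_n|\le b_n$, so by (3) the first supremum has limit inferior at least $|\rho_\infty|\sigma_{\alpha,\infty}(|\gamma|-1)$. As $\gamma$ was arbitrary, it diverges. The second supremum is at least the square of the first. ∎

Theorem 1 contains LP's Proposition C.1 and its local version in their Remark C.2(1).

## APPENDIX B: ALL LIMITS FOR THE PRETEST PROCEDURE

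Assume the setting of Section 2.2 with $c\to c_\infty\in(0,\infty]$. The parameters $(\alpha_n,\beta_n)$ are arbitrary, and $\gamma=\sqrt n\beta_n/\sigma_\beta$. Let $\Phi$ and $\phi$ be the standard normal c.d.f. and density, with $\phi(x)=x\phi(x)=0$ at $x=\pm\infty$. Put $q_n=P_{n,\alpha_n,\beta_n}(\hat M=R)$.

**THEOREM 2.** *Suppose that $c-\gamma\to r$ and $c+\gamma\to s$ in $[-\infty,\infty]$, and put $q=\Phi(r)-\Phi(-s)$. If $q>0$, suppose also that $\rho\gamma\to\chi\in[-\infty,\infty]$.*

1. *We have $q_n\to q$. For every real $t$, writing $v=t/\sigma_{\alpha,\infty}$, the value $G_{n,\alpha_n,\beta_n}(t)$ converges to*

$$G(t)=q\,\Phi\Bigl(\frac{v+\chi}{\tau_\infty}\Bigr)+\int_{-\infty}^v\phi(x)\Bigl[\Phi\Bigl(\frac{\rho_\infty x-r}{\tau_\infty}\Bigr)+\Phi\Bigl(\frac{-\rho_\infty x-s}{\tau_\infty}\Bigr)\Bigr]dx,$$

*where the first term is absent if $q=0$. The densities converge pointwise to $G'$. If $q=0$ or $\chi$ is finite, the distributions converge in total variation. Otherwise mass $q$ escapes to $-\chi$.*

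2. *The scaled bias and mean-squared error are $\sigma_\alpha ED$ and $\sigma_\alpha^2ED^2$, where*

$$ED=-\rho\gamma\,q_n+\rho_\infty[\phi(r)-\phi(s)]+o(1),$$

$$ED^2=1+(\rho\gamma)^2q_n-\rho_\infty^2[q-r\phi(r)-s\phi(s)]+o(1).$$

3. *Let $k\in\{1,2\}$. If $q>0$, then $(\rho\gamma)^kq_n\to\chi^kq$. If $q=0$, then $d=|\gamma|-c\to\infty$ and*

$$(\rho\gamma)^kq_n=(1+o(1))\,(\rho\gamma)^k\phi(d)/d .$$

*The latter tends to zero if $\rho\gamma$ is bounded or if $\liminf|\gamma|/c>1$.*

**Proof.** Let $J=(-s,r)$, and let $m(z)$ equal $-\chi$ on $J$ and $\rho_\infty z$ off $J$. Except at $z=r$ and $z=-s$, we have $\mathbf 1_{J_n}(z)\to\mathbf 1_J(z)$ and $m_n(z)\to m(z)$. By (4), the c.d.f. and density of $\sigma_\alpha D$ at $t$ are

$$E\,\Phi\Bigl(\frac{t/\sigma_\alpha-m_n(Z)}{\tau}\Bigr)\qquad\text{and}\qquad\frac1{\sigma_\alpha\tau}E\,\phi\Bigl(\frac{t/\sigma_\alpha-m_n(Z)}{\tau}\Bigr).$$

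Bounded convergence applies to both, and also to $q_n=E\mathbf 1_{J_n}(Z)$. The limit of the c.d.f. is $P(\tau_\infty W+m(Z)\le v)$. The event $Z\in J$ contributes the first term of $G$. Its complement contributes the second, because $Z$ given $\tau_\infty W+\rho_\infty Z=x$ is $N(\rho_\infty x,\tau_\infty^2)$. The limit of the densities is $G'$. It integrates to one when $m(Z)$ is almost surely finite, and Scheffé's lemma then gives convergence in total variation. This proves part 1.

Again by (4),

$$ED=-\rho\gamma q_n-\rho E[Z\mathbf 1_{J_n}(Z)],\qquad ED^2=1+(\rho\gamma)^2q_n-\rho^2E[Z^2\mathbf 1_{J_n}(Z)].$$

By dominated convergence, the two expectations on the right tend to $\int_Jz\phi(z)\,dz=\phi(s)-\phi(r)$ and $\int_Jz^2\phi(z)\,dz=q-r\phi(r)-s\phi(s)$. This proves part 2.

In part 3 only the case $q=0$ needs an argument. The length $2c$ of $J_n$ is bounded away from zero, so $q=0$ forces $r=-\infty$ or $s=-\infty$, that is, $d\to\infty$. Substituting $z=d+x/d$,

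$$q_n=\int_d^{d+2c}\phi(z)\,dz=\frac{\phi(d)}d\int_0^{2cd}e^{-x-x^2/(2d^2)}\,dx,$$

and the last integral tends to one by dominated convergence. Finally, $\liminf|\gamma|/c>1$ implies $|\gamma|=O(d)$, and $d^{k-1}\phi(d)\to0$. ∎

**Remark B.1.** Let $c\to\infty$ and $\gamma/c\to\zeta$. LP's Propositions A.1, A.2, A.4, and A.6 are obtained by the following substitutions.

| LP's case | $(r,s)$ | $q$ |
|---|---|---|
| $-1<\zeta<1$ | $(\infty,\infty)$ | $1$ |
| $\zeta>1$ | $(-\infty,\infty)$ | $0$ |
| $\zeta<-1$ | $(\infty,-\infty)$ | $0$ |
| $\zeta=1$ | $(r,\infty)$ | $\Phi(r)$ |
| $\zeta=-1$ | $(\infty,s)$ | $\Phi(s)$ |

For fixed $c$ and $\gamma\to\gamma_\infty$, the choice $(r,s)=(c-\gamma_\infty,c+\gamma_\infty)$ gives their limiting distributions and moments for conservative selection. Every parameter sequence has subsequences along which the hypotheses hold and the terms in part 3 converge in $[-\infty,\infty]$. So the theorem describes all accumulation points.

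## APPENDIX C: THE IMPOSSIBILITY RESULT FOR THE PRETEST PROCEDURE

**THEOREM 3.** *In the setting of Section 2.2 (normal errors), let $c\to c_\infty\in(0,\infty]$ and $\rho_\infty\ne0$. For every real $t$ there are $\delta>0$ and $B<\infty$ with the following property. If $\hat G_n$ is a possibly randomized estimator with $\hat G_n-G_{n,\alpha,0}(t)\to0$ in $P_{n,\alpha,0}$-probability, then*

$$\sup_{|\beta|\le B/\sqrt n}P_{n,\alpha,\beta}\bigl(|\hat G_n-G_{n,\alpha,\beta}(t)|>\delta\bigr)\to1 .$$

*In particular, no estimator of $G_{n,\alpha,\beta}(t)$ is uniformly consistent, even over these shrinking sets.*

**Proof.** For fixed $\gamma$ let $\beta_n=\gamma\sigma_\beta/\sqrt n$, and let $H(\gamma)=\lim G_{n,\alpha,\beta_n}(t)$, which exists by Theorem 2. Put $v=t/\sigma_{\alpha,\infty}$ and $w=(v+\rho_\infty\gamma)/\tau_\infty$.

We first show that $H$ is not constant. If $c_\infty=\infty$, then $H(\gamma)=\Phi(w)$ and this is clear. Otherwise, subtract $\Phi(v)=E\Phi((v-\rho_\infty Z)/\tau_\infty)$ from $H(\gamma)=E\Phi((v-m(Z))/\tau_\infty)$ to obtain

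$$H(\gamma)-\Phi(v)=\int_{-c_\infty}^{c_\infty}\bigl[\Phi(w)-\Phi(w-\rho_\infty x/\tau_\infty)\bigr]\phi(x-\gamma)\,dx .$$

Changing the signs of $\rho_\infty$, $\gamma$, and $x$ together leaves the integral unchanged, so we may assume $\rho_\infty>0$. The integral tends to zero as $\gamma\to\infty$. It is strictly positive as soon as $\gamma>0$ and $w>0$. Indeed, pair $x>0$ with $-x$, put $z=\rho_\infty x/\tau_\infty$, and note that

$$\Phi(w)-\Phi(w-z)>\Phi(w+z)-\Phi(w)>0,\qquad\phi(x-\gamma)>\phi(x+\gamma).$$

Thus $H$ is not constant.

Choose $\gamma$ with $3\delta:=|H(\gamma)-H(0)|>0$, and put $B=|\gamma|\sup_n\sigma_\beta$. The events $A_n=\{|\hat G_n-H(0)|>\delta\}$ satisfy $P_{n,\alpha,0}(A_n)\to0$, and hence $P_{n,\alpha,\beta_n}(A_n)\to0$ by (A.3). Outside $A_n$,

$$|\hat G_n-G_{n,\alpha,\beta_n}(t)|\ge2\delta-|G_{n,\alpha,\beta_n}(t)-H(\gamma)|,$$

which exceeds $\delta$ for all large $n$. This proves the first claim. The second follows because a uniformly consistent estimator is consistent at $\beta=0$. ∎
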